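\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{A Short Proof of the Temporal Monotonicity of State Evolution
for Over-the-Air Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Fan, Yuan and Zhang on temporal-structure-assisted gradient aggregation (TSA-GA). The theorem states that, for a strictly stationary signal, the state evolution (SE) variances and their fixed points do not increase from one communication round to the next. Our proof rests on one inequality: an additional Gaussian observation raises the reciprocal of the minimum mean-squared error (MMSE) by at least its signal-to-noise ratio (SNR). We obtain this inequality by averaging two estimators. It replaces both lemmas of the original proof and both results imported there, including the formula for the derivative of the conditional MMSE. We further show that the one strict inequality in the original statement holds if and only if consecutive signal samples are dependent.
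\end{abstract}

\section{Introduction}
In over-the-air federated edge learning, devices send compressed gradients simultaneously, and a server recovers their aggregate from the noisy superposition \cite{amiri}. Since successive aggregates are correlated, earlier rounds can assist the recovery in later ones. Fan, Yuan and Zhang \cite{fan} exploited this in their TSA-GA algorithm, an online version of turbo compressed sensing \cite{turbo}. Their main theorem \cite[Theorem 2]{fan} shows that, for a stationary signal, the SE of the algorithm is monotone over the rounds.

The difficulty is that the SE does not propagate the MMSE $\phi(\tau)$ at noise variance $\tau$. It propagates the extrinsic variance $(1/\phi(\tau)-1/\tau)^{-1}$. Both $1/\phi(\tau)$ and $1/\tau$ grow as the noise decreases, and one must show that the first grows at least as fast as the second. In \cite{fan}, following \cite[Proposition 1]{ma}, this is done by differentiation. That step imports the formula for the derivative of the conditional MMSE \cite[Corollary 2]{gwsv}, which in turn depends on a regularity theory for the MMSE. The proof also needs a degradation lemma for the past observations, the Gaussian upper bound on the MMSE \cite[Proposition 15]{gwsv}, and a nested induction in three parts. We know of no other proof of the theorem.

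The monotonicity of the extrinsic variance has a longer history. Reeves and Pfister \cite[Theorem 1]{rp} also prove it by differentiation, and a matrix version appears in \cite{rpd}. Through the identity linking the MMSE to Fisher information (see \cite{rioul}), it amounts to Stam's inequality \cite{stam} with one Gaussian summand. That inequality has proofs by data processing \cite{zamir,liu}. Takeuchi \cite{takeuchi} used sufficient statistics to prove the convergence of the SE of orthogonal approximate message passing, which corresponds to a single round here.

In this paper, we compare the two noise levels directly. We split the better observation into the worse one and a second observation with independent noise. We then average the second observation with the best estimate from the first. The error of this average yields an inequality, Lemma 1, that treats the current and the past observations at once. Every round then iterates the same monotone map, and the theorem follows in one paragraph. The argument is self-contained and involves neither a derivative of the MMSE nor Fisher information.

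We do not claim that the inequality or its ingredients are new. Splitting an observation is the incremental channel of \cite{gsv}; see also \cite[Proposition 3]{gwsv}. Bounding the MMSE by a linear estimator is how \cite[Proposition 15]{gwsv} is proved. Inverse-variance weighting is classical, and a similar superadditivity is known for Pitman estimators \cite[Section 4]{kagan}. Aligning consecutive rounds by stationarity is taken from \cite{fan}. Our contribution is to reduce the whole theorem to one such estimate, and to settle when its strict inequality holds.

Section II recalls the model and the SE recursion. Section III states the results and compares the two proofs, and Section IV concludes. The proofs are in the appendices.

\section{System Model}
\subsection{Gradient Aggregation}
In round $t=1,\dots,T$, the server receives $s$ linear measurements of an aggregate in $\mathbb{R}^N$, where $0<s<N$. The measurements are corrupted by Gaussian noise of variance $\sigma^2>0$. The entries of the aggregate are modelled as independent copies of a scalar process $\{x^{(t)}\}_{t=1}^T$. As in \cite[Theorem 2]{fan}, we assume throughout that this process is strictly stationary. Its variance $V$ is positive and finite, as the recursion below requires. The process in \cite{fan} is built from Markov chains, but we do not need that structure.

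\subsection{State Evolution}
Write $\mmse(X\mid Y)\triangleq\E[(X-\E[X\mid Y])^2]$. The SE of \cite[Section V-A]{fan} starts each round from $v_0^{(t)}=V$ and, for $i=0,1,\dots$, sets\footnote{This is the initialization stated in \cite[Section V-A]{fan}. The appendices of \cite{fan} label the initial state by $i=1$, which only shifts the index.}
\begin{align}
\tau_i^{(t)}&=f(v_i^{(t)})\triangleq\Big(\frac Ns-1\Big)v_i^{(t)}+\sigma^2,\label{f}\\
v_{i+1}^{(t)}&=g_t(\tau_i^{(t)})\triangleq
\bigg(\frac1{\phi_t(\tau_i^{(t)})}-\frac1{\tau_i^{(t)}}\bigg)^{-1},\label{g}
\end{align}
with
\begin{equation}
\phi_t(\tau)\triangleq\mmse\Big(x^{(t)}\,\Big|\,x^{(t)}+\sqrt{\tau}\,w^{(t)},\
\big\{x^{(j)}+\sqrt{\tau_*^{(j)}}\,w^{(j)}\big\}_{j=1}^{t-1}\Big).\label{phi}
\end{equation}
Here the $w^{(j)}$ are standard Gaussian, independent of each other and of the signal. The subscript $*$ denotes the limit as $i\to\infty$. Like \cite[Theorem 2]{fan}, our results concern this scalar recursion. We do not revisit its derivation from the algorithm.

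\section{Convergence Analysis}
\subsection{Monotonicity of State Evolution}
The first result ensures that the limits used in \eqref{phi} exist.

\begin{theorem}\label{within}
The recursion \eqref{f}--\eqref{phi} is well defined. In every round, $\tau_i^{(t)}$ and $v_i^{(t)}$ are nonincreasing in $i$ and converge to a fixed point $(\tau_*^{(t)},v_*^{(t)})$ with $\tau_*^{(t)}\ge\sigma^2$.
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

The second result is the main theorem of \cite{fan}.

\begin{theorem}\label{main}
For every $i\ge0$, and for $i=*$,
\begin{gather}
\tau_i^{(T)}\le\dots\le\tau_i^{(2)}\le\tau_i^{(1)},\label{taumono}\\
v_i^{(T)}\le\dots\le v_i^{(2)}\le v_i^{(1)}.\label{vmono}
\end{gather}
\end{theorem}
\begin{proof}
The proof is given in Appendix C.
\end{proof}

Since $1/\phi_t(\tau_*^{(t)})=1/v_*^{(t)}+1/\tau_*^{(t)}$, the final error $\phi_t(\tau_*^{(t)})$ is also nonincreasing in $t$. This is the consequence that \cite{fan} uses to bound the learning loss.

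In \cite{fan}, the last inequality in \eqref{taumono} is printed as strict for $i\ge1$, although the proof there gives the weak form. The strict form fails for independent samples. The next result shows that it holds in every other case.

\begin{proposition}\label{strict}
Let $T\ge2$. If $x^{(1)}$ and $x^{(2)}$ are dependent, then $\tau_i^{(2)}<\tau_i^{(1)}$ and $v_i^{(2)}<v_i^{(1)}$ for every $i\ge1$ and for $i=*$. If they are independent, then equality holds for all $i$.
\end{proposition}
\begin{proof}
The proof is given in Appendix D.
\end{proof}

\subsection{Comparison with the Original Proof}
Let $\mathbf a$ list the SNRs at which the current sample (entry $a_0$) and the past samples are observed. Let $P(\mathbf a)$ be the reciprocal of the MMSE of the current sample. Lemma 1 reads
\[
P(\mathbf a+\mathbf b)\ge P(\mathbf a)+b_0 .
\]
The three facts that the original proof obtains separately are special cases of it.
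\begin{enumerate}
\item Dropping the term $b_0$ on the right gives the degradation lemma \cite[Lemma 1]{fan}.
\item Taking $\mathbf b=(b_0,0,\dots,0)$ gives the monotonicity of $g_t$ \cite[Lemma 2]{fan}, which is where the derivative formula was needed.
\item Taking $\mathbf a=\mathbf 0$ gives the Gaussian upper bound \cite[Proposition 15]{gwsv}.
\end{enumerate}
Moreover, a missing observation is an observation at zero SNR. A longer past and a less noisy past are therefore the same kind of improvement, and the induction needs no separate cases.

\section{Conclusion}
We derived the monotonicity of the SE of TSA-GA over the rounds from the error of one weighted average, and we determined when the gain over the first round is strict. The proofs use only that $f$ is positive, continuous and strictly increasing on $[0,\infty)$. They therefore apply to any linear estimation module with such a transfer function.

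\appendices
\section{A Useful Lemma}
Index the signal by lag, so that $X_k\triangleq x^{(T-k)}$ for $k=0,\dots,T-1$. For $\mathbf a\in[0,\infty)^T$, an \emph{observation at SNR $\mathbf a$} is a vector $\mathbf Y$ with entries
\begin{equation}
Y_k=a_kX_k+\sqrt{a_k}\,W_k,\label{obs}
\end{equation}
where the $W_k$ are standard Gaussian, independent of each other and of $\mathbf X$. If $a_k>0$, then $Y_k/a_k$ is $X_k$ plus noise of variance $1/a_k$. If $a_k=0$, then $Y_k=0$. By Bayes' rule, the posterior law of $\mathbf X$ given $\mathbf Y=\mathbf y$ is proportional to its prior law times the weight
\begin{equation}
\exp\Big(\sum_k\big(y_kX_k-\tfrac12a_kX_k^2\big)\Big).\label{weight}
\end{equation}
This weight is positive and $V>0$, so the posterior of $X_0$ is never a point mass. Hence
\[
P(\mathbf a)\triangleq\frac1{\mmse(X_0\mid\mathbf Y)}
\]
is finite, and $P(\mathbf 0)=1/V$. Inequalities between vectors are meant entrywise.

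\begin{lemma}\label{key}
For all $\mathbf a,\mathbf b\in[0,\infty)^T$, we have $P(\mathbf a+\mathbf b)\ge P(\mathbf a)+b_0$. Equivalently, $Q(\mathbf a)\triangleq P(\mathbf a)-a_0$ is nondecreasing in every entry of $\mathbf a$.
\end{lemma}
\begin{proof}
Let $\mathbf Y$ and $\mathbf Y'$ be observations at SNRs $\mathbf a$ and $\mathbf b$, with independent noises $\mathbf W$ and $\mathbf W'$. Their sum is an observation at SNR $\mathbf a+\mathbf b$, and its weight \eqref{weight} is the product of their weights. The pair $(\mathbf Y,\mathbf Y')$ thus gives the same posterior as the sum, so its MMSE is $1/P(\mathbf a+\mathbf b)$.

Put $p=P(\mathbf a)$ and $\hat X=\E[X_0\mid\mathbf Y]$. Then
\[
\frac1{P(\mathbf a+\mathbf b)}
\overset{(a)}{\le}\E\bigg[\Big(\frac{p\hat X+Y_0'}{p+b_0}-X_0\Big)^2\bigg]
=\frac{\E\big[\big(p(\hat X-X_0)+\sqrt{b_0}\,W_0'\big)^2\big]}{(p+b_0)^2}
\overset{(b)}{=}\frac1{p+b_0},
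\]
where (a) holds because no estimator based on the pair beats its MMSE, and (b) holds because $W_0'$ is independent of $\hat X-X_0$ and $\E[(\hat X-X_0)^2]=1/p$.
\end{proof}

\section{Proof of Theorem 1}
Suppose that the rounds before $t$ have limits $\tau_*^{(j)}\ge\sigma^2$, which is vacuous for $t=1$. Collect their SNRs in the history vector
\[
\mathbf h_t\triangleq\big(1/\tau_*^{(t-1)},\dots,1/\tau_*^{(1)},0,\dots,0\big)\in[0,\infty)^{T-1}.
\]
By stationarity, $(x^{(t)},\dots,x^{(1)})$ has the same law as $(X_0,\dots,X_{t-1})$. Hence $1/\phi_t(\tau)=P(1/\tau,\mathbf h_t)$, and \eqref{f}--\eqref{g} become
\begin{equation}
v_{i+1}^{(t)}=\Psi(v_i^{(t)},\mathbf h_t),\qquad
\Psi(v,\mathbf h)\triangleq\frac1{Q(1/f(v),\mathbf h)}.\label{Psi}
\end{equation}
The map $\Psi$ is the same in every round. By Lemma~\ref{key}, it is nondecreasing in $v$ and nonincreasing in $\mathbf h$, and $0<\Psi\le1/Q(\mathbf 0)=V$.

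In particular, $v_1^{(t)}\le V=v_0^{(t)}$. Applying $\Psi(\cdot,\mathbf h_t)$ repeatedly gives $0<v_{i+1}^{(t)}\le v_i^{(t)}$ for all $i$. So $v_i^{(t)}$ decreases to a limit $v_*^{(t)}$, and $\tau_i^{(t)}$ decreases to $\tau_*^{(t)}=f(v_*^{(t)})\ge\sigma^2$.

It remains to check that the limit is a fixed point. Bounded continuous functions are dense in $L^2$, so $1/P(\mathbf a)$ is the infimum of $\E[(X_0-\eta(\mathbf Y))^2]$ over such functions $\eta$. Each of these errors is continuous in $\mathbf a$, by \eqref{obs} and dominated convergence. Thus $1/P$ is upper semicontinuous. Being also nonincreasing, it is continuous along the nondecreasing sequence $(1/\tau_i^{(t)},\mathbf h_t)$, and we may let $i\to\infty$ in \eqref{Psi}. \qed

\section{Proof of Theorem 2}
Suppose that $\mathbf h_t\ge\mathbf h_{t-1}$. This holds for $t=2$, since $\mathbf h_1=\mathbf 0$. Rounds $t$ and $t-1$ both start from $V$, and by the monotonicity of $\Psi$, the inequality $v_i^{(t)}\le v_i^{(t-1)}$ implies
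\[
v_{i+1}^{(t)}=\Psi(v_i^{(t)},\mathbf h_t)\le\Psi(v_i^{(t-1)},\mathbf h_{t-1})=v_{i+1}^{(t-1)}.
\]
Hence $v_i^{(t)}\le v_i^{(t-1)}$ and $\tau_i^{(t)}\le\tau_i^{(t-1)}$ for all $i$, and also in the limit. For $t<T$, the vector $\mathbf h_{t+1}$ is obtained from $\mathbf h_t$ by inserting $1/\tau_*^{(t)}$ in front and deleting the last entry. Since $1/\tau_*^{(t)}\ge1/\tau_*^{(t-1)}$ and $\mathbf h_t\ge\mathbf h_{t-1}$, we get $\mathbf h_{t+1}\ge\mathbf h_t$. The theorem follows by induction on $t$. \qed

\section{Proof of Proposition 1}
If $x^{(1)}$ and $x^{(2)}$ are independent, then $\phi_2=\phi_1$, and the first two rounds coincide.

Otherwise, we claim that $\phi_2(\tau)<\phi_1(\tau)$ for all $\tau>0$. This is essentially the equality case of \cite[Proposition 11]{gwsv}, and we prove it directly. Take $\mathbf a=(1/\tau,\mathbf h_2)$ in \eqref{obs}, and let $L(y_0,y_1)$ be the prior mean of the weight \eqref{weight}. Since $a_0,a_1>0$, the function $L$ is positive and smooth, and it can be differentiated under the expectation. The density of $(Y_0,Y_1)$ is $L(y_0,y_1)\,\mathcal N(y_0;0,a_0)\,\mathcal N(y_1;0,a_1)$, and
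\begin{equation}
\E[X_0\mid Y_0=y_0,Y_1=y_1]=\frac{\partial}{\partial y_0}\log L(y_0,y_1).\label{mean}
\end{equation}
By orthogonality,
\[
\phi_1(\tau)-\phi_2(\tau)=\E\big[(\E[X_0\mid Y_0,Y_1]-\E[X_0\mid Y_0])^2\big].
\]
If this vanishes, the continuous function \eqref{mean} does not depend on $y_1$. Then $L$ is a function of $y_0$ times a function of $y_1$, so $Y_0$ and $Y_1$ are independent. Dividing their joint characteristic function by that of the Gaussian noise shows that $X_0$ and $X_1$ are independent. By stationarity this contradicts our assumption, and the claim follows.

The claim gives $\Psi(v,\mathbf h_2)<\Psi(v,\mathbf h_1)$ for all $v\ge0$. Together with Theorem~\ref{main}, this yields, for $i\ge0$,
\[
v_{i+1}^{(2)}=\Psi(v_i^{(2)},\mathbf h_2)<\Psi(v_i^{(2)},\mathbf h_1)
\le\Psi(v_i^{(1)},\mathbf h_1)=v_{i+1}^{(1)}.
\]
By Theorem~\ref{within}, the same chain holds with both $i$ and $i+1$ replaced by $*$. Applying the strictly increasing function $f$ gives the inequalities for $\tau$. \qed

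\end{document}
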